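\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ft}[1]{\langle #1 \rangle}
\newcommand{\cvgp}{\overset{\dP}{\longrightarrow}}
\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}

\keywords{RCAR process, Correlated coefficients, Nonstationarity, Characteristic functions, Asymptotic normality, Minimal moments.}

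\begin{document}

\title[Correlated random coefficients in all regimes]{Inference on correlated random coefficients in stationary, critical and explosive autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a first-order autoregressive process whose coefficient is a moving average of order one. Pro\"ia and Soltane estimated the mean and the lag-one covariance of this coefficient, and tested for correlation, when the process is stationary with four moments and the parameters avoid an exceptional set. We construct estimators that are consistent and asymptotically normal for every value of the parameters, whether the process is stationary, critical or explosive. No moment of the process is needed, and the noises may be skewed or discrete. Finite variances of the noises are enough to estimate the mean at rate $\sqrt{n}$ and to obtain a consistent chi-square test of correlation. Estimating a nonzero covariance at this rate uses a fourth moment of the coefficient noise, and a lower bound shows that this moment cannot be dropped. The proofs rest on an identity for the characteristic function of the ratio of consecutive observations, and on an escape estimate that covers the critical case.
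\end{abstract}

\maketitle

\noindent\textbf{Notations and conventions.} We write $x^{+}$ and $x^{-}$ for the positive and negative parts of $x$, $[v]_j$ for a coordinate of a vector and $\vert \cdot \vert$ for the modulus or the Euclidean norm. Unless otherwise stated, a ratio with zero denominator is zero. The letter $C$ denotes a finite constant that may change from line to line. We call $\pi$ the standard Gaussian measure on $\dR^2$ and, for complex functions on $\dR^2$, we set $(f \mid g) = \mathrm{Re} \int f \bar{g}\, \dd\pi$ and $\Vert f \Vert^2 = (f \mid f)$.

\section{Introduction and Motivations}

Inference on the random coefficient autoregressive process RCAR(1) is well understood when the coefficients are independent. The least squares theory of Nicholls and Quinn \cite{NQ} needs four moments of the observations. Weighted least squares \cite{Schick} and quasi-likelihood \cite{AHS} remove this restriction, and stationarity itself is dispensed with in \cite{BHL}, \cite{AH} and \cite{HP}. Much less is known when the coefficients are serially correlated. Our subject is the model of Pro\"ia and Soltane \cite{PS18}, given for $t \geq 1$ by
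\begin{equation}
\label{Model}
X_t = \theta_t\, X_{t-1} + \veps_t, \qquad \theta_t = \theta + u_t, \qquad u_t = \alpha\, \eta_{t-1} + \eta_t,
\end{equation}
where $(\veps_t)$ and $(\eta_t)$ are independent strong white noises. Let
$$
\sigma_a = \dE[\veps_0^a], \qquad \tau_a = \dE[\eta_0^a], \qquad \gamma = \alpha\, \tau_2, \qquad \kappa = \dE[\ln \vert \theta_1 \vert] \in [-\infty, \infty).
$$
The parameters of interest are the mean $\theta$ of the coefficients and their lag-one covariance $\gamma$. The regime is called stationary if $\kappa < 0$, critical if $\kappa = 0$ and explosive if $\kappa > 0$.

Since $\eta_{t-1}$ enters both $\theta_t$ and $X_{t-1}$, least squares is in general inconsistent when $\alpha \neq 0$. The main result of \cite{PS18}, Thm.~4.1 there, is the asymptotic normality of a Yule--Walker estimator of $(\theta, \gamma)$. It assumes that $\kappa < 0$, that $\sigma_4$ and $\tau_8$ are finite, that the odd moments of the noises vanish, that two spectral conditions ensuring $\dE[X_t^4] < \infty$ hold, and that $\sqrt{2}\, \theta \neq \pm(1 - 2\gamma)$. The resulting test of $\alpha = 0$ also requires $\sigma_4$ and $\tau_4$ to be known functions of $\sigma_2$ and $\tau_2$, and its asymptotic variance is assumed to be nonzero. The sequel \cite{PS21} describes the bias of least squares for higher orders, under hypotheses of the same kind. We know of no wider result on the estimation of $(\theta, \gamma)$, and the unstable case is listed as an open direction in \cite{PS18}.

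We show that, with different estimators, all these restrictions can be replaced by the two hypotheses below. Section~\ref{SecProp} contains the two properties of the process on which the construction relies: an equation that always identifies $\theta$ when $\kappa < 0$, and a bound on the returns towards the origin when $\kappa \geq 0$. Section~\ref{SecEst} gives the estimators, our main result (Theorem~\ref{ThmMain}) and the lower bound. The test is in Section~\ref{SecTest} and the proofs are in Section~\ref{SecProofs}.

Several ingredients come from earlier work. Weights such as $(1 + X_t^2)^{-1}$ are standard for independent coefficients \cite{Schick, HT}, and the fact that $X_t/X_{t-1}$ reveals the coefficient of a diverging process is used in \cite{BHL}. Our equation for $\gamma$ is a weighted form of a Yule--Walker relation of \cite{PS18}. Eliminating an unknown characteristic function between two equations is in the spirit of Kotlarski \cite{Kot}, and integrating a continuum of moment conditions follows Carrasco and Florens \cite{CF}. The denominator of our estimator is a weighted version of the dependence measures of \cite{Feu} and \cite{SRB}.

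For $t \geq 0$, let $\cF_t = \sigma(X_0, (\veps_j, \eta_j)_{j \leq t})$. The hypotheses are as follows.
\begin{enumerate}[(H$_1$)]
\item The sequences $(\veps_t)_{t \in \dZ}$ and $(\eta_t)_{t \in \dZ}$ are mutually independent, each is i.i.d.\ and centered, $0 < \sigma_2 < \infty$ and $0 < \tau_2 < \infty$. The family $(\veps_t, \eta_t)_{t \geq 1}$ is independent of $\cF_0$.
\item Either $\alpha = 0$ or $\tau_4 < \infty$.
\end{enumerate}

\begin{rem}
Hypothesis (H$_1$) only says that the model is driven by nondegenerate strong white noises. It puts no constraint on $(\theta, \alpha)$ or on the law of $X_0$. For instance, if $\theta = \alpha = 0$ and $\eta_0$ is Gaussian, the test of \cite{PS18} needs $3\, \tau_2^2 < 1$, whereas every $\tau_2 > 0$ is allowed here.
\end{rem}

\section{Identification and Divergence}
\label{SecProp}

Consider the bounded weights and the ratios
$$
w_t = \frac{X_t^2}{1 + X_t^2}, \qquad \omega_t = \frac{X_t}{1 + X_t^2}, \qquad R_t = \frac{X_t}{X_{t-1}}.
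$$
For $v \in \dR$, define the observable quantities
$$
e_t(v) = \de^{\di v R_t}, \qquad k_t(v) = \frac{\di v}{X_{t-1}} \int_0^1 \de^{\di x v R_t}\, \dd x, \qquad q_t(v) = X_{t+1}\, k_t(v).
$$
We have $X_t\, k_t = e_t - 1$. Thus $q_t = R_{t+1} (e_t - 1)$ when $X_t \neq 0$, and the factor $e_t - 1$ cancels the singularity of $R_{t+1}$. More precisely,
\begin{equation}
\label{Bounds}
w_{t-1} \vert k_t(v) \vert \leq \vert v \vert \qquad \text{and} \qquad w_{t-1} \vert q_t(v) \vert \leq 2\, \vert \theta_{t+1} \vert + \vert v\, \veps_{t+1} \vert.
\end{equation}

If $\kappa < 0$, Thm.~1 of \cite{Brandt} shows that $X_t^{*} = \veps_t + \sum_{k \geq 1} \theta_t \cdots \theta_{t-k+1}\, \veps_{t-k}$ converges a.s.\ and solves \eqref{Model}. This solution is strictly stationary and ergodic. When $X = X^{*}$, and for sequences $Y = (Y_t(v))$ and $Z = (Z_t(v))$ such as $e$, $q$ or the constant $1$, we set
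\begin{align}
\ft{Y}(v,s) &= \dE\big[ w_0\, \de^{\di s X_0}\, Y_1(v) \big], \nonumber \\
[Y, Z](v,s) &= \ft{Y}(v,s)\, \ft{Z}(v,0) - \ft{Y}(v,0)\, \ft{Z}(v,s). \label{Bracket}
\end{align}
The bracket is antisymmetric and bilinear, and deterministic functions of $v$ factor out of it.

\begin{thm}
\label{ThmId}
Suppose that (H$_1$) holds, that $\kappa < 0$ and that $X = X^{*}$. Let $\Delta = [e, 1]$. Then
$$
[q, e] = \theta\, \Delta \quad \text{on } \dR^2, \qquad \text{and} \qquad \Vert \Delta \Vert > 0.
$$
\end{thm}
\begin{proof}
See Section~\ref{SecProofId}.
\end{proof}

If $\kappa \geq 0$, the process is typically large during long stretches of time. From now on, $d = d_n = \lceil n^{3/4} \rceil$.

\begin{thm}
\label{ThmEsc}
Suppose that (H$_1$) holds and that $\kappa \geq 0$. Then, for every $0 < c < 1$,
$$
\lim_{n \to \infty}\ \max_{cn \leq t \leq n} \dP\Big( \min_{0 \leq j \leq d} \vert X_{t+j} \vert \leq \ln n \Big) = 0.
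$$
In particular, $\vert X_n \vert \to \infty$ in probability.
\end{thm}
\begin{proof}
See Section~\ref{SecProofEsc}.
\end{proof}

\begin{rem}
For independent coefficients, divergence in probability is studied in \cite{BHL}, and the nonstationary theory of \cite{HT} assumes that $\veps_0$ has a bounded density. Here we need a whole window of length $d$. We use no density, and $\ln \vert \theta_1 \vert$ may have infinite variance.
\end{rem}

\section{Estimation in all regimes}
\label{SecEst}

We observe $X_0, \ldots, X_{n+1}$, with $n \geq 3$. Let
$$
\ft{Y}_n(v,s) = \frac{1}{n} \sum_{t=1}^{n} w_{t-1}\, \de^{\di s X_{t-1}}\, Y_t(v).
$$
Define $[Y, Z]_n$ by \eqref{Bracket} with $\ft{\cdot}_n$ in place of $\ft{\cdot}$, and let $\Delta_n = [e, 1]_n$. Let also
$$
J_t = \dI\big\{ t \geq d \text{ and } \vert X_j \vert > \ln n \text{ for all } t - d \leq j \leq t \big\}, \qquad N_n = \sum_{t=1}^{n} J_t.
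$$
Our estimator of $\theta$ is
\begin{equation}
\label{EstT}
\wh{\theta}_n =
\begin{cases}
\Vert \Delta_n \Vert^{-2}\, \big( [q, e]_n \mid \Delta_n \big) & \text{if } N_n \leq n/2, \\[1ex]
N_n^{-1} \sum_{t=1}^{n} J_t\, R_{t+1} & \text{if } N_n > n/2.
\end{cases}
\end{equation}
The data choose between the two formulas, so the sign of $\kappa$ need not be known. In both cases,
\begin{equation}
\label{EstG}
\wh{\gamma}_n = \frac{\sum_{t=1}^{n} \omega_{t-1}\, (X_{t+1} - \wh{\theta}_n X_t)}{\sum_{t=1}^{n} w_{t-1}}.
\end{equation}

To estimate the asymptotic covariance, write $L_t f(v,s) = \de^{\di s X_{t-1}} f(v,0) - f(v,s)$. If $N_n \leq n/2$, let
$$
\wh{y}_t = \frac{w_{t-1}}{\Vert \Delta_n \Vert^2}\, \Big( (q_t + \wh{\theta}_n)\, L_t \ft{e}_n - e_t\, L_t \ft{q + \wh{\theta}_n}_n \ \Big\vert\ \Delta_n \Big),
$$
and otherwise let $\wh{y}_t = J_t\, (R_{t+1} - \wh{\theta}_n)$. With $\bar{w}_n = n^{-1} \sum_{t=1}^{n} w_{t-1}$ and $\bar{r}_n = n^{-1} \sum_{t=1}^{n} \omega_{t-1} X_t$, put
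$$
\wh{z}_t = \omega_{t-1}\, (X_{t+1} - \wh{\theta}_n X_t) - \wh{\gamma}_n\, w_{t-1}, \qquad
\wh{\zeta}_t = \begin{pmatrix} \wh{y}_t \\ (\wh{z}_t - \bar{r}_n\, \wh{y}_t)/\bar{w}_n \end{pmatrix}
$$
and
\begin{equation}
\label{EstPsi}
\wh{\Psi}_n = \frac{1}{n} \sum_{t=1}^{n} \wh{\zeta}_t\, \wh{\zeta}_t^{\top} + \frac{1}{n} \sum_{t=1}^{n-1} \big( \wh{\zeta}_t\, \wh{\zeta}_{t+1}^{\top} + \wh{\zeta}_{t+1}\, \wh{\zeta}_t^{\top} \big).
\end{equation}

\begin{thm}
\label{ThmMain}
Suppose that (H$_1$) holds, and let $(\theta, \alpha)$ be any point of $\dR^2$.
\begin{enumerate}[(i)]
\item The pair $(\wh{\theta}_n, \wh{\gamma}_n)$ converges to $(\theta, \gamma)$ in probability, and almost surely if $\kappa < 0$. Moreover, there is a finite $\Psi_{11}$ such that
$$
\sqrt{n}\, (\wh{\theta}_n - \theta) \cvgl \cN(0, \Psi_{11}) \qquad \text{and} \qquad (\wh{\Psi}_n)_{11} \cvgp \Psi_{11}.
$$
We have $\Psi_{11} > 0$ if $\kappa < 0$, and $\Psi_{11} = (1+\alpha)^2\, \tau_2$ if $\kappa \geq 0$.
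\item If (H$_2$) also holds, then
\begin{equation}
\label{Clt}
\sqrt{n} \begin{pmatrix} \wh{\theta}_n - \theta \\ \wh{\gamma}_n - \gamma \end{pmatrix} \cvgl \cN(0, \Psi) \qquad \text{and} \qquad \wh{\Psi}_n \cvgp \Psi.
\end{equation}
For $\kappa < 0$, the matrix $\Psi$ is given in \eqref{PsiStat} and is positive definite. For $\kappa \geq 0$,
\begin{equation}
\label{PsiExpl}
\Psi = \begin{pmatrix} (1+\alpha)^2\, \tau_2 & \alpha\, (1+\alpha)\, \tau_3 \\ \alpha\, (1+\alpha)\, \tau_3 & (1+\alpha^2)^2\, \tau_2^2 + \alpha^2\, \tau_4 \end{pmatrix},
\end{equation}
where the terms in $\tau_3$ and $\tau_4$ are absent if $\alpha = 0$. This matrix is positive definite if and only if $\alpha \neq -1$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{SecProofMain}.
\end{proof}

\begin{rem}
For $\kappa \geq 0$, the expansions \eqref{ExpT} and \eqref{ExpG} show that our estimators have the same first-order behavior as the sample mean and the sample autocovariance of the unobserved coefficients.
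\end{rem}

\begin{rem}
\label{RemSkew}
Even for a stationary process with enough moments, the estimator of $\theta$ in \cite{PS18} has the asymptotic bias $\alpha \tau_3/(1 - 2 \rho_1^2)$, where $\rho_1$ is the lag-one autocorrelation of $(X_t)$. Its formula must therefore be modified for skewed noises, as its authors anticipate. No modification is needed in \eqref{EstT}.
\end{rem}

We now show that (H$_2$) is the right condition. Fix $\theta$, $\alpha$, the law of $\veps_0$ and $X_0 = 0$, and let $\mu$ be the law of $\eta_0$. A \emph{negligible perturbation} of $\mu$ is a sequence of centered laws $\mu_n = (1 + f_n)\, \mu$ such that $\sup \vert f_n \vert \to 0$ and $n \int f_n^2\, \dd\mu \to 0$. We write $\dP_n$ and $\gamma_n$ for the probability and the covariance obtained when $\mu_n$ replaces $\mu$.

\begin{thm}
\label{ThmLow}
Suppose that (H$_1$) holds. If (H$_2$) holds, then for every negligible perturbation \eqref{Clt} remains true under $\dP_n$, with $\gamma_n$ in place of $\gamma$. If (H$_2$) fails, there is a negligible perturbation for which no estimator $G_n = G_n(X_0, \ldots, X_{n+1})$ makes both $\sqrt{n}\, (G_n - \gamma)$ tight under $\dP$ and $\sqrt{n}\, (G_n - \gamma_n)$ tight under $\dP_n$.
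\end{thm}
\begin{proof}
See Section~\ref{SecProofLow}.
\end{proof}

\section{A test for correlation under finite variances}
\label{SecTest}

We test $\cH_0 : \alpha = 0$ against $\cH_1 : \alpha \neq 0$ with the statistic
$$
\cT_n = \frac{n\, \wh{\gamma}_n^{\,2}}{\wh{\psi}_n}, \qquad \wh{\psi}_n = \frac{1}{n} \sum_{t=1}^{n} [\wh{\zeta}_t]_2^2,
$$
where $\cT_n = +\infty$ if $\wh{\psi}_n = 0$. Hypothesis (H$_2$) is automatic under $\cH_0$, and it turns out to be unnecessary for the power.

\begin{thm}
\label{ThmTest}
Suppose that (H$_1$) holds, and let $\theta$ be any real number. Then $\cT_n \cvgl \chi^2_1$ under $\cH_0$, and $\cT_n \cvgp +\infty$ under $\cH_1$.
\end{thm}
\begin{proof}
See Section~\ref{SecProofTest}.
\end{proof}

Rejecting above a quantile of $\chi^2_1$ thus gives a test with the exact asymptotic level that detects every alternative of the model. Our limit theorems are pointwise in the parameters: we claim no uniformity as $\kappa \to 0$, and no efficiency when $\kappa < 0$. The weights, the measure $\pi$ and the window $d$ were chosen to keep the proofs short, and their effect in finite samples remains to be studied. Moving averages of higher order would need a new idea in the stationary regime, since Theorem~\ref{ThmId} removes a single lagged noise.

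\section{Proofs of the main results}
\label{SecProofs}

Throughout, $\cF_t^{+} = \cF_t \vee \sigma(\veps_{t+1})$ and $B_t = 1 + \vert \theta_{t+1} \vert + \vert \veps_{t+1} \vert$. The sequence $(B_t)$ is stationary, ergodic and square-integrable. Sums over $t$ run from $1$ to $n$, and auxiliary letters are local to each proof unless we refer back to them.

We say that a sequence $(Z_t)$ is \emph{two-step centered} if $Z_t$ is $\cF_{t+1}$-measurable and $\dE[Z_t \mid \cF_{t-1}] = 0$. The next lemma is a simple case of Gordin's method \cite{Gordin}.

\begin{lem}
\label{LemMart}
Let $(Z_t)$ be two-step centered and square-integrable.
\begin{enumerate}[(a)]
\item We have $\dE \vert \sum_t Z_t \vert^2 \leq 2 \sum_t \dE \vert Z_t \vert^2$.
\item Suppose that $Z_t$ is a real vector given by a fixed function of $(\veps_{t+1-j}, \eta_{t+1-j})_{j \geq 0}$. Let $m_{t+1} = Z_t - \dE[Z_t \mid \cF_t] + \dE[Z_{t+1} \mid \cF_{t+1}]$. Then $n^{-1/2} \sum_t Z_t \cvgl \cN(0, \Sigma)$, where
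$$
\Sigma = \dE[m_2\, m_2^{\top}] = \dE[Z_1 Z_1^{\top} + Z_1 Z_2^{\top} + Z_2 Z_1^{\top}].
$$
\item If in addition $n^{-1} \sum_t \vert \wh{Z}_t - Z_t \vert^2 \cvgp 0$, then \eqref{EstPsi} computed from $(\wh{Z}_t)$ converges to $\Sigma$ in probability.
\end{enumerate}
\end{lem}
\begin{proof}
The terms of even index are orthogonal, and so are those of odd index, which gives (a). The sequence $(m_t)$ is a stationary ergodic martingale difference, and $\sum_t (Z_t - m_{t+1})$ telescopes, hence is bounded in $L^2$. The central limit theorem for stationary ergodic square-integrable martingale differences \cite{Bill} gives the convergence in (b). Both expressions of $\Sigma$ equal the limit of the covariance of $n^{-1/2} \sum_t Z_t$. Part (c) follows from the ergodic theorem and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{About Remark \ref{RemSkew}}

Let $X = X^{*}$, with $\tau_4 < \infty$ and $\dE[(1 + \eta_0^2) X_0^2] < \infty$, and let $\rho_h$ be its autocorrelations. Conditioning on $\cF_0$ gives $\rho_1\, \dE[X_0^2] = \dE[(\theta + \alpha \eta_0) X_0^2]$ and $\dE[\eta_1 X_1^2] = (2 \tau_2 \rho_1 + \tau_3)\, \dE[X_0^2]$, as well as $\dE[(X_2 - \theta X_1) X_0] = \gamma\, \dE[X_0^2]$. Hence
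$$
\rho_1 = \theta + 2 \gamma \rho_1 + \alpha \tau_3 \qquad \text{and} \qquad \rho_2 = \theta \rho_1 + \gamma.
$$
The limit of the estimator of \cite{PS18} solves the same linear system without the term $\alpha \tau_3$. Subtracting the two systems gives the stated bias, provided that $2 \rho_1^2 \neq 1$.

\subsection{Proof of Theorem \ref{ThmId}}
\label{SecProofId}

Let $p_t = q_t + \theta$ and
$$
\varphi(v) = \dE[\de^{\di v \eta_0}], \qquad \varphi_1(v) = \dE[\eta_0\, \de^{\di v \eta_0}], \qquad \chi = \theta\, \varphi + \alpha\, \varphi_1.
$$
On $\{ X_{t-1} \neq 0 \}$ we have $e_t(v) = \de^{\di v \eta_t} c_t(v)$, where
$$
c_t(v) = \exp\big( \di v\, (\theta + \alpha \eta_{t-1} + \veps_t/X_{t-1}) \big)
$$
is $\cF_{t-1}^{+}$-measurable. Since $q_t = \theta_{t+1} (e_t - 1) + \veps_{t+1} k_t$,
\begin{equation}
\label{CondP}
\dE[w_{t-1}\, p_t \mid \cF_t] = w_{t-1} \big( (\theta + \alpha \eta_t)\, e_t - \alpha \eta_t \big).
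\end{equation}
Now $\eta_t$ is centered and independent of $\cF_{t-1}^{+}$, so that
\begin{equation}
\label{Key}
\dE\big[ w_{t-1}\, (e_t,\ \eta_t e_t,\ p_t) \mid \cF_{t-1}^{+} \big] = w_{t-1}\, c_t\, (\varphi,\ \varphi_1,\ \chi).
\end{equation}
Therefore $\ft{e} = \varphi \ft{c}$, $\ft{\eta e} = \varphi_1 \ft{c}$ and $\ft{p} = \chi \ft{c}$. As $[c, c] = 0$, we obtain
\begin{equation}
\label{Orth}
[p, e] = 0 \qquad \text{and} \qquad [\eta e, e] = 0.
\end{equation}
The first equality reads $[q, e] = -\theta\, [1, e] = \theta \Delta$.

The function $\Delta$ is continuous, so it remains to show that it is not identically zero. Note that $\dP(X_0 \neq 0) > 0$, since $X_1 = \veps_1$ on $\{ X_0 = 0 \}$. Let $\nu$ be the law of $X_0$ given $X_0 \neq 0$, and suppose that $\Delta \equiv 0$. Then $X_0$ and $R_1$ are independent under the probability with density $w_0/\dE[w_0]$. This density is a function of $X_0$ that is positive on $\{ X_0 \neq 0 \}$. Hence there is a law $\varrho$ such that, for $\nu$-almost every $x$, given $X_0 = x$,
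\begin{equation}
\label{Rho}
R_1 = (\theta + \alpha \eta_0) + \eta_1 + \veps_1/x \quad \text{has law } \varrho.
\end{equation}
The three terms are conditionally independent. We first show that $\varrho$ is carried by $\{ -1, 0, 1 \}$.

Suppose that $\varrho(\{0\}) = 0$. Then $\dP(X_1 \neq 0) = \dP(X_0 \neq 0) + \dP(X_0 = 0)\, \dP(\veps_1 \neq 0)$, and stationarity forces $X_0 \neq 0$ a.s. The sum of independent variables $\ln \vert X_0 \vert + \ln \vert R_1 \vert$ has the law of $\ln \vert X_0 \vert$. So the characteristic function of $\ln \vert R_1 \vert$ equals $1$ near the origin, and $\vert R_1 \vert = 1$ a.s.

Suppose instead that $\varrho(\{0\}) > 0$. Convolution cannot increase the largest atom, so the law of $\theta_1$ given $X_0 = x$ has an atom of mass at least $\varrho(\{0\})$. Taking two independent copies in \eqref{Rho}, we get for all $K > 0$
$$
(\varrho \otimes \varrho)\big\{ (r, r') : 0 < \vert r - r' \vert \leq K/\vert x \vert \big\} \geq \varrho(\{0\})^2\; \dP(0 < \vert \veps_1 - \veps_2 \vert \leq K).
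$$
For a suitable $K$ the right side is positive, while the left side tends to $0$ as $\vert x \vert \to \infty$. Thus $\nu$ has bounded support. Moreover $\varrho$ has a finite variance, because $\dE[\theta_1^2 \mid X_0] < \infty$ a.s., and this variance is at least $\sigma_2/x^2$. The essential infimum $a$ and supremum $b$ of $\vert x \vert$ under $\nu$ therefore satisfy $0 < a \leq b < \infty$. If $\varrho$ charged $\{ \vert r \vert > 1 \}$ or $\{ 0 < \vert r \vert < 1 \}$, then $\vert X_1 \vert$ would exceed $b$ or fall in $(0, a)$ with positive probability. This contradicts stationarity.

In both cases $\varrho$ is carried by $\{ -1, 0, 1 \}$. By \eqref{Rho} and Fubini's theorem, each of the nondegenerate variables $\eta_1$ and $\veps_1/x$ is then carried by a translate of this set, and the diameters of their supports add up to at most $2$. So each takes exactly two values, at distance $1$. This has two consequences. First, $\veps_1$ takes two values at some distance $\ell$, and $\vert X_0 \vert \in \{ 0, \ell \}$ a.s. Second, $\varrho$ has three atoms, so that $\dP(X_0 = 0) = \dP(X_1 = 0) > 0$. But $\veps_1$ is centered, hence $0 < \vert \veps_1 \vert < \ell$, and on $\{ X_0 = 0 \}$ we get $0 < \vert X_1 \vert < \ell$. This contradicts stationarity again, and ends the proof. \qed

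\subsection{Proof of Theorem \ref{ThmEsc}}
\label{SecProofEsc}

We use two classical inequalities. Let $Q(Y, \lambda) = \sup_x \dP(x \leq Y \leq x + \lambda)$. The Kolmogorov--Rogozin inequality \cite{Esseen} states that, for independent $Y_k$ and $0 < \lambda_k \leq \Lambda$, with an absolute constant $C$,
\begin{equation}
\label{KR}
Q\Big( \sum_k Y_k, \Lambda \Big) \leq C \Lambda\, \Big( \sum_k \lambda_k^2\, \big( 1 - Q(Y_k, \lambda_k) \big) \Big)^{-1/2}.
\end{equation}
Burkholder's weak-type inequality \cite{Burk} states that, for a martingale $(Y_k)_{0 \leq k \leq K}$ with $Y_0 = 0$ and for $x > 0$,
\begin{equation}
\label{Burk}
\dP\Big( \sum_{k=1}^{K} (Y_k - Y_{k-1})^2 > x^2 \Big) \leq \frac{3\, \dE \vert Y_K \vert}{x}.
\end{equation}

It is enough to treat an arbitrary sequence $t = t_n \in [cn, n]$. Since $\kappa \geq 0$, the variables $\xi_s = \ln \vert \theta_s \vert$ are integrable and $\theta_s \neq 0$ a.s. With $A_0 = P_0 = 1$, let
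$$
A_j = \theta_{t+1} \cdots \theta_{t+j}, \quad P_k = \theta_t \cdots \theta_{t-k+1}, \quad V^2 = \sum_{j=0}^{d} A_j^{-2}, \quad r = 2\, V \ln n \geq 1.
$$
These variables are measurable for $\cG = \sigma(X_0, (\eta_s)_{s \in \dZ})$, which is independent of $(\veps_s)_{s \geq 1}$. We have
$$
\frac{X_{t+j}}{A_j} = X_t + \sum_{i=1}^{j} \frac{\veps_{t+i}}{A_i} \qquad \text{and} \qquad X_t = P_t X_0 + \sum_{k=0}^{t-1} P_k\, \veps_{t-k}.
$$
By Kolmogorov's maximal inequality given $\cG$, the probability in the theorem is at most $\sigma_2/\ln^2 n + \dP(\vert X_t \vert \leq r)$. Choose $0 < \lambda \leq 1$ such that $Q(\veps_0, \lambda) < 1$. We apply \eqref{KR} given $\cG$, with $\lambda_k = \lambda \min(\vert P_k \vert, r)$ and $\Lambda = 2r$, and get
$$
\dP(\vert X_t \vert \leq r \mid \cG) \leq C\, W_n^{-1/2}, \qquad W_n = \sum_{k=0}^{t-1} \min(P_k^2/r^2, 1).
$$
So we only have to prove that $W_n \cvgp \infty$. Write $S_k = \ln \vert P_k \vert$.

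\subsubsection{The explosive case}
If $\kappa > 0$, the ergodic theorem gives $V = O_{\dP}(1)$. It also gives $\min_{t/2 \leq k < t} S_k \geq \kappa t/4$ with probability tending to one. Hence $W_n \geq t/2 - 1$ with probability tending to one.

\subsubsection{The degenerate critical case}
From now on $\kappa = 0$. Let
$$
g_s = \dE[\xi_s \mid \eta_s] \qquad \text{and} \qquad D_s = \xi_s - g_s + g_{s-1}.
$$
The $g_s$ are i.i.d.\ and centered, and $\dE[\de^{2 g_s}] \leq \dE[\de^{2 \xi_s}] = \dE[\theta_1^2] < \infty$ by Jensen's inequality. The variable $D_s$ is a function of $(\eta_{s-1}, \eta_s)$, and $\dE[D_s \mid \eta_s, \eta_{s+1}, \ldots] = 0$.

Suppose first that $D_s = 0$ a.s. Then $\dE[\de^{2 g_1}]\, \dE[\de^{-2 g_0}] = \dE[\theta_1^2]$ is finite. Since $A_j^{-2} = \de^{2 g_t - 2 g_{t+j}}$, we get $r^2 = O_{\dP}(d \ln^2 n)$. Since $P_k^2 = \de^{2 g_t - 2 g_{t-k}}$,
$$
W_n \geq r^{-2}\, \min(\de^{2 g_t}, 1) \sum_{k=0}^{t-1} \min(\de^{-2 g_{t-k}}, 1).
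$$
The last sum is of exact order $n$ by the law of large numbers, so $W_n \cvgp \infty$.

\subsubsection{The nondegenerate critical case}
Suppose now that $\dP(D_s \neq 0) > 0$. We begin with a bound on $r$. Let $b = n^{2/5}$ and
$$
\Omega = \max_{0 \leq i < j \leq d+1} \vert D_{t+i+1} + \cdots + D_{t+j} \vert.
$$
For $j \leq d$, telescoping gives $-\ln \vert A_j \vert \leq \Omega + g_{t+j}^{-} + \vert g_t \vert$. From $-g_{s-1} = \xi_s - g_s - D_s$ we deduce that
$$
g_{s-1}^{-} \leq \vert D_s \vert + U_s, \qquad U_s = \xi_s^{+} + \min(g_{s-1}^{-}, g_s^{-}),
$$
the inequality being trivial when the minimum is $g_{s-1}^{-}$. The square of this minimum is at most $g_{s-1}^{-}\, g_s^{-}$, so $\dE[U_s^2] < \infty$. Hence $\max_{t < s \leq t+d+1} U_s = O_{\dP}(\sqrt{d}) = o_{\dP}(b)$, and
\begin{equation}
\label{BoundR}
\dP(\ln r > 2\, \Omega + b) \longrightarrow 0.
\end{equation}

Fix $0 < \delta < 1$ and choose $h = h_n \geq 0$ such that $\dP(\Omega > h) \leq \delta \leq \dP(\Omega \geq h)$. Let $H = 2h + 2b$ and $T = \inf\{ k \geq 0 : S_k > H \}$. We claim that
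\begin{equation}
\label{Passage}
\dP(T \geq t) \longrightarrow 0.
\end{equation}
The sequence $M_k = D_t + \cdots + D_{t-k+1} = S_k - g_t + g_{t-k}$ is a centered martingale for the filtration $\sigma(\eta_t, \ldots, \eta_{t-k})$, and $T$ is a stopping time. Furthermore,
$$
M_{t \wedge T} \leq H + \max_{1 \leq s \leq t} \xi_s^{+} + \vert g_t \vert + \max_{0 \leq s \leq t} g_s^{+}.
$$
Both maxima have expectation $O(\ln n)$, thanks to the exponential moments above. Thus $\dE \vert M_{t \wedge T} \vert = 2\, \dE[M_{t \wedge T}^{+}] \leq 3H$ for large $n$. Take any finite sequence of stopping times $0 = T_0 \leq T_1 \leq \cdots \leq t$. By optional sampling and \eqref{Burk} applied to $(M_{T_i \wedge T})$, for all $x > 0$,
\begin{equation}
\label{Square}
\dP(T \geq t) \leq \frac{9H}{x} + \dP\Big( \sum_i (M_{T_i} - M_{T_{i-1}})^2 \leq x^2 \Big).
\end{equation}

For those $n$ such that $h \leq b$, take $T_i = i$ for $i \leq t$ and $x^2 = t\, \dE[\min(D_1^2, 1)]/2$. The first term in \eqref{Square} is $O(b/\sqrt{n})$, and the second tends to $0$ by the ergodic theorem.

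For those $n$ such that $h > b$, consider $m = \lfloor t/(d+1) \rfloor$ consecutive blocks of length $d+1$ in $[0, t]$, and note that $m \to \infty$. The oscillation of $M$ over a block has the law of $\Omega$, and the oscillations over nonadjacent blocks are independent. By Chebyshev's inequality, with probability tending to one, more than $\delta m/2$ blocks have an oscillation of at least $h$. We take as stopping times the endpoints of the blocks and, in each block, the first time at which $M$ is at distance at least $h/2$ from its value at the left endpoint (the right endpoint if there is no such time). Each block with oscillation at least $h$ contributes at least $h^2/4$ to the sum of squares. With $x^2 = \delta m h^2/8$, the second term in \eqref{Square} tends to $0$. The first is $O(m^{-1/2})$ because $H \leq 4h$. This proves \eqref{Passage}.

Finally, $\dP(\max_{1 \leq s \leq t} \xi_s > \ln n) \leq \dE[\theta_1^2]/n$. By \eqref{BoundR} and \eqref{Passage}, with probability at least $1 - \delta - o(1)$, we have $T < t$ and $\ln r \leq H - b$, and the first $t$ increments of $(S_k)$ are at most $\ln n$. On this event $T > H/\ln n$, and $S_{T-i} \geq \ln r$ for all $0 \leq i \leq b/\ln n$. Hence $W_n \geq b/\ln n$. As $\delta$ is arbitrary, $W_n \cvgp \infty$. \qed

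\subsection{Proof of Theorem \ref{ThmMain}}
\label{SecProofMain}

We start with identities that hold in all regimes. Let
\begin{align}
z_t &= \omega_{t-1}\, (X_{t+1} - \theta X_t) - \gamma\, w_{t-1} \nonumber \\
&= w_{t-1}\, (u_{t+1} \theta_t - \gamma) + \omega_{t-1}\, (u_{t+1} \veps_t + \veps_{t+1}). \label{Z}
\end{align}
The product $u_{t+1} \theta_t$ is integrable, and it is square-integrable under (H$_2$). The same is then true of $z_t$. Given $\cF_{t-1}^{+}$, the variables $u_{t+1} \theta_t$, $u_{t+1}$ and $\veps_{t+1}$ have means $\gamma$, $0$ and $0$. Hence $\dE[z_t \mid \cF_{t-1}^{+}] = 0$. By \eqref{EstG},
\begin{equation}
\label{DecG}
\bar{w}_n\, (\wh{\gamma}_n - \gamma) = \frac{1}{n} \sum_t z_t - \bar{r}_n\, (\wh{\theta}_n - \theta).
\end{equation}
Since $\omega_{t-1} X_t = w_{t-1} \theta_t + \omega_{t-1} \veps_t$ is bounded in absolute value by $B_{t-1}$, we also have
\begin{equation}
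\label{ResZ}
\vert \wh{z}_t - z_t \vert \leq \big( \vert \wh{\theta}_n - \theta \vert + \vert \wh{\gamma}_n - \gamma \vert \big)\, B_{t-1}.
\end{equation}
In the next three steps, $\kappa < 0$ and $X = X^{*}$, and we keep the notations $p$, $c$, $\varphi$ and $\chi$ of Section~\ref{SecProofId}.

\subsubsection{Consistency in the stationary regime}
For every $K$, the ergodic theorem gives $\limsup N_n/n \leq \dP(\vert X_0 \vert > K)$ a.s. So $N_n/n \to 0$, and the first formula in \eqref{EstT} is used for all large $n$, a.s.

Let $Y$ be one of $1, e, c, q, p$. For each $(v,s)$, we have $\ft{Y}_n(v,s) \to \ft{Y}(v,s)$ a.s. By \eqref{Bounds}, $\vert \ft{Y}_n(v,s) \vert \leq C (1 + \vert v \vert)\, n^{-1} \sum_t B_t$. Fubini's theorem and dominated convergence then show that, almost surely, for every finite $k$,
\begin{equation}
\label{CvgLk}
\ft{Y}_n(v,s) \to \ft{Y}(v,s) \quad \text{and} \quad \ft{Y}_n(v,0) \to \ft{Y}(v,0) \quad \text{in } L^k(\pi).
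\end{equation}
The brackets converge in the same sense, and Theorem~\ref{ThmId} gives $\wh{\theta}_n \to \theta$ a.s. Moreover $\bar{w}_n \to \bar{w} = \dE[w_0] > 0$, $\bar{r}_n \to \bar{r} = \dE[\omega_0 X_1]$ and $n^{-1} \sum_t z_t \to 0$ a.s. By \eqref{DecG}, $\wh{\gamma}_n \to \gamma$ a.s.

\subsubsection{Asymptotic normality in the stationary regime}
Put $a_t = p_t - \chi c_t$ and $b_t = e_t - \varphi c_t$. Since $[c, c]_n = 0$, for large $n$,
$$
\Vert \Delta_n \Vert^2\, (\wh{\theta}_n - \theta) = \big( [p, e]_n \mid \Delta_n \big) = \big( [a, e]_n - [b, \chi c]_n \mid \Delta_n \big).
$$
By \eqref{Key}, the summands of $\ft{a}_n$ and $\ft{b}_n$ are two-step centered. By \eqref{Bounds}, their second moments are at most $C (1 + v^2)$. Lemma~\ref{LemMart}(a) shows that the four functions $\ft{a}_n(v,s)$, $\ft{a}_n(v,0)$, $\ft{b}_n(v,s)$ and $\ft{b}_n(v,0)$ are $O_{\dP}(n^{-1/2})$ in $L^2(\pi)$. Each term in the last display contains one of them. By \eqref{CvgLk} and the Cauchy--Schwarz inequality, the other factors $\ft{e}_n$, $\chi \ft{c}_n$ and $\Delta_n$ may be replaced by their limits $\ft{e}$, $\ft{p}$ and $\Delta$, with an error $o_{\dP}(n^{-1/2})$. Using $[Y, Z]_n = n^{-1} \sum_t w_{t-1} Y_t\, L_t \ft{Z}_n$, we arrive at
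\begin{equation}
\label{Lin}
\wh{\theta}_n - \theta = \frac{1}{n} \sum_t y_t + o_{\dP}(n^{-1/2}),
\end{equation}
where
\begin{equation}
\label{Y}
y_t = \frac{w_{t-1}}{\Vert \Delta \Vert^2} \big( a_t\, L_t \ft{e} - b_t\, L_t \ft{p} \mid \Delta \big) = \frac{w_{t-1}}{\Vert \Delta \Vert^2} \big( p_t\, L_t \ft{e} - e_t\, L_t \ft{p} \mid \Delta \big).
\end{equation}
The two forms agree because $\chi \ft{e} = \varphi \ft{p}$. The first shows that $\dE[y_t \mid \cF_{t-1}^{+}] = 0$. The second, with \eqref{Bounds} and \eqref{CvgLk}, shows that $\vert y_t \vert \leq C B_t$ and that $\max_{t \leq n} \vert \wh{y}_t - y_t \vert/B_t \to 0$ a.s. In particular,
\begin{equation}
\label{ResY}
\frac{1}{n} \sum_t (\wh{y}_t - y_t)^2 \cvgp 0.
\end{equation}
Lemma~\ref{LemMart} applied to $(y_t)$ gives the two convergences displayed in (i).

Under (H$_2$), the vector $\zeta_t = (y_t,\ (z_t - \bar{r}\, y_t)/\bar{w})^{\top}$ is square-integrable and two-step centered. By \eqref{DecG} and \eqref{Lin}, the normalized error in \eqref{Clt} equals $n^{-1/2} \sum_t \zeta_t + o_{\dP}(1)$. By \eqref{ResZ} and \eqref{ResY}, $n^{-1} \sum_t \vert \wh{\zeta}_t - \zeta_t \vert^2 \cvgp 0$. So Lemma~\ref{LemMart} yields \eqref{Clt} with
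\begin{equation}
\label{PsiStat}
\Psi = \dE[\zeta_1 \zeta_1^{\top} + \zeta_1 \zeta_2^{\top} + \zeta_2 \zeta_1^{\top}].
\end{equation}

\subsubsection{Positivity in the stationary regime}
Consider the bounded $\cF_t$-measurable variable
$$
h_t = \Vert \Delta \Vert^{-2}\, \big( w_{t-1}\, k_t\, L_t \ft{e} \mid \Delta \big).
$$
Recall that $X_t k_t = e_t - 1$, and note that $[e - 1, e] = \Delta$ and $\ft{\eta} = 0$. Together with \eqref{Orth}, this gives
$$
\dE[X_t h_t] = \frac{([e - 1, e] \mid \Delta)}{\Vert \Delta \Vert^2} = 1, \qquad \dE[\eta_t X_t h_t] = \frac{([\eta e - \eta, e] \mid \Delta)}{\Vert \Delta \Vert^2} = 0.
$$
On the other hand, $\dE[\eta_t X_t\, \omega_{t-1}] = \tau_2\, \bar{w} > 0$. Hence $h_t$ and $\omega_{t-1}$ are linearly independent in $L^2$.

Let $Z_t = (y_t, z_t)^{\top}$ and $K_t = (h_t, \omega_{t-1})^{\top}$. Then $Z_t - X_{t+1} K_t$ is $\cF_t$-measurable, and we have seen that $\dE[Z_{t+1} \mid \cF_t^{+}] = 0$. The martingale difference of Lemma~\ref{LemMart} therefore satisfies
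$$
\dE[m_{t+1} \mid \cF_t^{+}] = \dE[Z_t \mid \cF_t^{+}] - \dE[Z_t \mid \cF_t] = \veps_{t+1}\, K_t.
$$
The first coordinate gives $\Psi_{11} \geq \sigma_2\, \dE[h_1^2] > 0$ under (H$_1$) alone. Under (H$_2$), the matrix $\Sigma$ of $(Z_t)$ dominates $\sigma_2\, \dE[K_1 K_1^{\top}]$, which is positive definite. Since $\zeta_t$ is an invertible linear image of $Z_t$, the matrix $\Psi$ is positive definite too.

\subsubsection{Arbitrary initial value when $\kappa < 0$}
We mark with a star the quantities computed from $X^{*}$. It is shown in the Appendix that $X_t - X_t^{*} \to 0$ a.s., so we still have $N_n/n \to 0$ a.s. It is also shown there that, if $F_t$ is any of
\begin{equation}
\label{List}
w_{t-1} \de^{\di s X_{t-1}}, \quad w_{t-1} \de^{\di s X_{t-1}} e_t(v), \quad w_{t-1} \de^{\di s X_{t-1}} q_t(v), \quad \omega_{t-1} X_t, \quad \omega_{t-1} X_{t+1},
\end{equation}
then, for random variables $\delta_t$ that do not depend on $(v,s)$,
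\begin{equation}
\label{Coupling}
\vert F_t - F_t^{*} \vert \leq (1 + v^2 + s^2)\, \delta_t \qquad \text{and} \qquad \sum_{t=1}^{\infty} \delta_t < \infty \quad \text{a.s.}
\end{equation}
All the empirical means that we use are averages of the terms \eqref{List}. Since $\Vert \Delta \Vert > 0$ and $\bar{w} > 0$, it follows that $\wh{\theta}_n$, $\wh{\gamma}_n$, $\bar{w}_n$ and $\bar{r}_n$ differ from their starred versions by $O(1/n)$ a.s. Likewise, $\wh{y}_t$ and $\wh{z}_t$ are linear in the terms \eqref{List}, with coefficients built from these means. They differ from their starred versions by $O(\delta_t + (B_{t-1} + B_t)/n)$ a.s., uniformly in $t \leq n$. The mean square of these differences tends to $0$, so all the conclusions above carry over.

\subsubsection{The critical and explosive regimes}
Let $\kappa \geq 0$. Theorem~\ref{ThmEsc} gives $\sum_t \dP(J_t = 0) = o(n)$. Thus $N_n/n \cvgp 1$, and the second formula in \eqref{EstT} is used with probability tending to one. Let
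$$
I_t = \dI\big\{ t \geq d \text{ and } \vert X_j \vert > \ln n \text{ for all } t - d \leq j \leq t - 1 \big\}.
$$
This variable is $\cF_{t-1}$-measurable, $I_t \geq J_t$, and
$$
J_t\, (R_{t+1} - \theta) - u_{t+1} = \frac{J_t\, \veps_{t+1}}{X_t} + (J_t - 1)\, \eta_{t+1} + \alpha\, (I_t - 1)\, \eta_t - \alpha\, (I_t - J_t)\, \eta_t.
$$
Each of the first three terms is a martingale difference. The second moments of their sums are at most $n \sigma_2/\ln^2 n$ for the first and $C \sum_t \dP(J_t = 0)$ for the other two. So these sums are $o_{\dP}(\sqrt{n})$.

The last term is not centered, and the long window serves to control it. If $I_t - J_t = 1$, then $\vert X_t \vert \leq \ln n$ while the $d$ previous values exceed $\ln n$ in modulus. Such times are at least $d$ and are more than $d$ apart, so there are at most $n/d \leq n^{1/4}$ of them. At such a time $\vert \theta_t \vert = \vert X_t - \veps_t \vert/\vert X_{t-1} \vert \leq 1 + \vert \veps_t \vert$, whence
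$$
\vert \eta_t \vert = \Gamma_t, \qquad \text{where} \quad \Gamma_t = \min\big( \vert \eta_t \vert,\ 1 + \vert \theta \vert + \vert \veps_t \vert + \vert \alpha \eta_{t-1} \vert \big).
$$
As the minimum of two independent square-integrable variables, $\Gamma_t$ has a finite fourth moment. By H\"older's inequality,
$$
\sum_t (I_t - J_t)\, \vert \eta_t \vert \leq n^{3/16} \Big( \sum_t \Gamma_t^4 \Big)^{1/4} = O_{\dP}(n^{7/16}) = o_{\dP}(\sqrt{n}).
$$
We have proved that
\begin{equation}
\label{ExpT}
\wh{\theta}_n - \theta = \frac{1}{n} \sum_t u_{t+1} + o_{\dP}(n^{-1/2}).
\end{equation}
On $\{ N_n > n/2 \}$, we have $\wh{y}_t - u_{t+1} = (J_t - 1)\, u_{t+1} + J_t\, \veps_{t+1}/X_t - J_t\, (\wh{\theta}_n - \theta)$. The variables $u_t^2$ are uniformly integrable, so \eqref{ResY} holds with $y_t = u_{t+1}$.

Next, Theorem~\ref{ThmEsc} gives $w_t \to 1$ and $\omega_t \to 0$ in probability. By uniform integrability, $\bar{w}_n \cvgp 1$ and $\bar{r}_n \cvgp \theta$. For the same reason, \eqref{Z} shows that the two-step centered sequence $z_t - (u_{t+1} \theta_t - \gamma)$ tends to $0$ in $L^1$, and in $L^2$ under (H$_2$). Then \eqref{DecG} gives $\wh{\gamma}_n \cvgp \gamma$. Under (H$_2$), Lemma~\ref{LemMart}(a), \eqref{DecG} and \eqref{ExpT} give
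\begin{equation}
\label{ExpG}
\wh{\gamma}_n - \gamma = \frac{1}{n} \sum_t (u_{t+1} u_t - \gamma) + o_{\dP}(n^{-1/2}).
\end{equation}
Still under (H$_2$), \eqref{ResZ} and \eqref{ResY} give $n^{-1} \sum_t \vert \wh{\zeta}_t - \zeta_t \vert^2 \cvgp 0$, where now $\zeta_t = (u_{t+1},\ u_{t+1} u_t - \gamma)^{\top}$.

We conclude with Lemma~\ref{LemMart}, applied to the first coordinate of $\zeta_t$ for (i) and to $\zeta_t$ for (ii). The martingale difference is
$$
m_{t+1} = \begin{pmatrix} (1 + \alpha)\, \eta_{t+1} \\ \eta_{t+1} \big( (1 + \alpha^2)\, \eta_t + \alpha\, \eta_{t-1} \big) + \alpha\, (\eta_{t+1}^2 - \tau_2) \end{pmatrix},
$$
and its covariance is \eqref{PsiExpl}. The first term of the second coordinate is nonzero and orthogonal to all square-integrable functions of $\eta_{t+1}$. So this covariance is singular exactly when $\alpha = -1$. \qed

\subsection{Proof of Theorem \ref{ThmLow}}
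\label{SecProofLow}

We use Le Cam's two-point argument. The sample depends on $(\eta_t)$ only through $\eta_0, \ldots, \eta_{n+1}$. For a negligible perturbation, the chi-square divergence of $\mu_n^{\otimes (n+2)}$ from $\mu^{\otimes (n+2)}$ is $(1 + \int f_n^2\, \dd\mu)^{n+2} - 1$, which tends to $0$. So the total variation distance between the laws of the sample under $\dP_n$ and $\dP$ tends to $0$. Moreover $\gamma_n - \gamma = \alpha \int x^2 f_n\, \dd\mu$. Under (H$_2$) this is $o(n^{-1/2})$ by the Cauchy--Schwarz inequality, which proves the first assertion.

Suppose now that $\alpha \neq 0$ and $\tau_4 = \infty$. Let $g_n(x) = x^2\, \dI\{ \vert x \vert \leq \ln n \}$ and $a_n^2 = \int g_n^2\, \dd\mu = \int x^2 g_n\, \dd\mu$, so that $a_n \to \infty$. The bounded function $h(x) = (\mathrm{sgn}\, x - \int \mathrm{sgn}\, \dd\mu)/\dE \vert \eta_0 \vert$ satisfies $\int h\, \dd\mu = 0$ and $\int x h\, \dd\mu = 1$. Put
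$$
b_n = g_n - \int g_n\, \dd\mu - h \int x g_n\, \dd\mu \qquad \text{and} \qquad f_n = n^{-1/2}\, a_n^{-3/2}\, b_n.
$$
Then $\int b_n\, \dd\mu = \int x b_n\, \dd\mu = 0$. Since $\int g_n\, \dd\mu \leq \tau_2$ and $\vert \int x g_n\, \dd\mu \vert \leq \min(\sqrt{\tau_2}\, a_n, \tau_2 \ln n)$, we have
$$
\sup \vert b_n \vert = O(\ln^2 n), \qquad \int b_n^2\, \dd\mu = O(a_n^2), \qquad \int x^2 b_n\, \dd\mu = a_n^2 + O(a_n).
$$
Hence $(1 + f_n)\, \mu$, for $n$ large, is a negligible perturbation, and $\sqrt{n}\, \vert \gamma_n - \gamma \vert \sim \vert \alpha \vert\, a_n^{1/2} \to \infty$. If $\sqrt{n}\, (G_n - \gamma)$ is tight under $\dP$, it is also tight under $\dP_n$, and then $\sqrt{n}\, \vert G_n - \gamma_n \vert \to \infty$ in $\dP_n$-probability. \qed

\subsection{Proof of Theorem \ref{ThmTest}}
\label{SecProofTest}

Let $\alpha = 0$. Then Theorem~\ref{ThmMain}(ii) applies and $\Psi_{22} > 0$. We claim that $\dE[\zeta_t \mid \cF_t] = 0$. For $\kappa \geq 0$ this is clear, since $u_{t+1} = \eta_{t+1}$. For $\kappa < 0$, \eqref{CondP} gives $\dE[w_{t-1} p_t \mid \cF_t] = \theta\, w_{t-1} e_t$ and $\ft{p} = \theta \ft{e}$. So $\dE[y_t \mid \cF_t] = 0$ by \eqref{Y}, and $\dE[z_t \mid \cF_t] = 0$ by \eqref{Z}. The lag-one terms in $\Psi$ therefore vanish, and $\Psi = \dE[\zeta_1 \zeta_1^{\top}]$. As $n^{-1} \sum_t \vert \wh{\zeta}_t - \zeta_t \vert^2 \cvgp 0$, we get $\wh{\psi}_n \cvgp \Psi_{22}$, and $\cT_n \cvgl \chi^2_1$ by Slutsky's lemma.

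Let $\alpha \neq 0$. Then $\wh{\gamma}_n \cvgp \gamma \neq 0$, and it suffices to show that $\wh{\psi}_n = o_{\dP}(n)$. In every regime, $\bar{w}_n$ has a positive limit and $\bar{r}_n$ has a finite one. By \eqref{ResZ} and \eqref{ResY}, which do not use (H$_2$),
$$
\wh{\psi}_n = O_{\dP}(1)\, \Big( 1 + \frac{1}{n} \sum_t z_t^2 \Big).
$$
By \eqref{Z}, $\vert z_t \vert$ is dominated by a stationary integrable sequence. Hence $\max_{t \leq n} \vert z_t \vert = o(n)$ and $\sum_t \vert z_t \vert = O(n)$ a.s., which gives $n^{-1} \sum_t z_t^2 = o(n)$ a.s. \qed

\section*{Appendix}

We check here the bound \eqref{Coupling}, for $\kappa < 0$. Choose $K$ such that $\xi_t' = \max(\ln \vert \theta_t \vert, -K)$ has a negative mean $\kappa'$. Almost surely, $\xi_1' + \cdots + \xi_t' = \kappa' t + o(t)$, and therefore $\max_{0 \leq j \leq t} \vert \theta_{j+1} \cdots \theta_t \vert \leq \de^{o(t)}$. Since $\vert \veps_1 \vert + \cdots + \vert \veps_t \vert = O(t)$ a.s., iterating \eqref{Model} gives
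\begin{equation}
\vert X_t \vert + \vert X_t^{*} \vert \leq \de^{o(t)} \qquad \text{and} \qquad \vert X_t - X_t^{*} \vert \leq \de^{\kappa' t + o(t)} \quad \text{a.s.} \tag{A.1}
\end{equation}

Let $w(x) = x^2/(1 + x^2)$ and $k(x,y) = (\di v/x) \int_0^1 \de^{\di u v y/x}\, \dd u$, which equals $(\de^{\di v y/x} - 1)/y$ when $xy \neq 0$. The terms \eqref{List} are the values at $(x, y, z) = (X_{t-1}, X_t, X_{t+1})$ of
$$
w(x)\, \de^{\di s x}, \quad w(x)\, \de^{\di s x + \di v y/x}, \quad w(x)\, \de^{\di s x}\, z\, k(x,y), \quad \frac{xy}{1 + x^2}, \quad \frac{xz}{1 + x^2}.
$$
We have $w(x) \leq \min(1, x^2)$ and $\vert w'(x) \vert \leq 2 \min(1, \vert x \vert)$. For $x \neq 0$,
$$
\vert k \vert \leq \frac{\vert v \vert}{\vert x \vert}, \qquad \vert \partial_x k \vert = \frac{\vert v \vert}{x^2}, \qquad \vert \partial_y k \vert \leq \frac{v^2}{x^2}.
$$
So the five functions are continuous on $\dR^3$ and vanish on the plane $x = 0$. Off this plane they are continuously differentiable, with gradients bounded by $C (1 + v^2 + s^2)(1 + \vert y \vert + \vert z \vert)$. The mean value inequality and (A.1) then give \eqref{Coupling} with $\delta_t \leq \de^{\kappa' t + o(t)}$ a.s.

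\end{document}
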